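\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem*{Claim}{Claim}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Eg}{Example}
\newtheorem{Con}{Condition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}^{\sigma}}
\newcommand{\dd}{\mathrm{d}}

\title{Estimating local variances of volatility modulated\\ moving averages: a correction with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Veraart base their inference for volatility modulated moving averages on a theorem which says that a moving window estimates the local variance consistently. That theorem is false as stated, and it fails for their principal model. A short spectral argument gives the exact limit of the mean squared error and a necessary and sufficient condition for consistency, with no smoothness assumption. We also construct a consistent estimator from the same window for a known kernel with non-vanishing Fourier transform, give consistent estimators of all four parameters of the principal model, and shorten the derivation of their formula for the simulation error.
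\end{abstract}

\textbf{\textit{Keywords:}} consistency, moving windows, random fields, spectral measure, stochastic volatility

\section{Introduction}

When the variability of spatial data changes from place to place, it is natural to estimate it by averaging squared observations near the place of interest. The window has to be wide enough for the noise to average out, and narrow enough for the variance to be nearly constant across it. Whether a finer grid can reconcile these demands depends on the model.

Nguyen and Veraart \cite{NV} consider the volatility modulated moving average (VMMA)
\begin{equation}\label{eq:Y}
Y(x)=\int_{\R^2}g(x-\xi)\sigma(\xi)W(\dd\xi),\qquad x\in\R^2,
\end{equation}
with a deterministic kernel $g$, Gaussian white noise $W$ and a stationary field $\sigma$ independent of $W$. The local variance, which they denote by $\sigma_I^2$, and its moving window estimator are
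\[
V(x)=\int_{\R^2}g^2(x-\xi)\sigma^2(\xi)\,\dd\xi,\qquad
\widehat V_Q(x)=\frac1{|G_Q|}\sum_{s\in G_Q}Y^2(x+s),
\]
where $G_Q=\Delta\{-Q,\dots,Q\}^2$ and $\Delta=\Delta_Q$ is the grid size. Put $C(u)=\Cov(V(0),V(u))$ and
\[
\rho_Q=\frac1{|G_Q|^2}\sum_{s,s'\in G_Q}\E\Big[\Big(\int_{\R^2}g(x+s-\xi)g(x+s'-\xi)\sigma^2(\xi)\,\dd\xi\Big)^2\Big].
\]
We regard the following as their main theorem, since their consistency results all rest on it. Our references to \cite{NV} concern the arXiv version throughout.

\begin{Claim}[Theorem 4 of \cite{NV}]
Let $Q\to\infty$ and $\Delta=O(Q^{-r})$ with $r>0$. If \emph{(i)} $\rho_Q\to0$ and \emph{(ii)} $C$ has a finite gradient on $\R^2$, then $\widehat V_Q(x)\to V(x)$ in $\mathcal L_2$.
\end{Claim}

The Claim cannot be proved at full strength, because it is false. Theorem \ref{thm:main} replaces it by the strongest true statement about this estimator. As $\Delta\to0$, hypothesis (i) is equivalent to $Q\Delta\to\infty$, and the conclusion holds if and only if (i) holds and $C$ is \emph{constant}. The proof starts from the bias--variance decomposition used in \cite{NV}. In place of their fourfold covariance sums and mean value estimates, it writes the bias as a single integral and applies dominated convergence. We know of no earlier correction or alternative proof of the Claim.

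Our tools are classical. The treatment of the bias is the spectral proof of the mean ergodic theorem \cite{Doob}. The estimator of Section \ref{sec:repair} averages squared integrals of oscillating functions, an idea familiar from Fourier methods for volatility \cite{MM}. For fields such as \eqref{eq:Y}, the closest positive results we know are the power variation limits of Pakkanen \cite{Pak}, whose hypotheses need not hold for a VMMA \cite[Section 5.1]{NV}. Ruling out consistent estimation through equivalent Gaussian measures is standard in geostatistics; see Zhang \cite{Zhang}. Ergodicity and sample moments of related fields are studied in \cite{PV,CSS}.

\paragraph{Outline}
Section \ref{sec:prop} collects the properties of VMMAs that we need. Section \ref{sec:sim} derives the other principal result of \cite{NV}, the formula for the simulation error. Section \ref{sec:inf} contains the corrected theorem, the counterexample and the replacement estimators. Section \ref{sec:con} lists what remains open. Two supplementary proofs are in the Appendix.

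\section{Theoretical properties of VMMAs}\label{sec:prop}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2(\R^2)$, and $\|\cdot\|_p$ for the $\mathcal L_p$ norm of a random variable. The next condition is assumed throughout. Its moment requirement says only that $C$ exists and that $Y$ is not zero.

\begin{Con}\label{con}
The field $\sigma\geq0$ is jointly measurable, strictly stationary and independent of $W$, and $0<\E[V^2(0)]<\infty$.
\end{Con}

By Tonelli's theorem, $\kappa:=\E[V(x)]=m\|g\|^2$ with $m=\E[\sigma^2(0)]$. Hence $m$ and $\|g\|$ are positive and finite.

\subsection{Conditional distribution}

For $f\in L^2(\R^2)$ let $I_x(f)=\int f(x-\xi)\sigma(\xi)W(\dd\xi)$, so that $Y(x+s)=I_x(g(\cdot+s))$. Given the $\sigma$-algebra $\F$ of the volatility, these variables are jointly Gaussian and centred, with
\[
\Cov\big(I_x(f),I_x(f')\mid\F\big)=\int f(w)f'(w)\sigma^2(x-w)\,\dd w .
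\]
In particular, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L4}
\E[I_x(f)^4]\leq3\,\E[\sigma^4(0)]\,\|f\|^4 .
\end{equation}

\begin{Lem}\label{lem:split}
Let $X_j=I_x(f_j)$, $1\le j\le n$, have conditional covariances $c_{jk}\in\mathcal L_2$. For every $\F$-measurable $U\in\mathcal L_2$,
\[
\Big\|\frac1n\sum_jX_j^2-U\Big\|_2^2=\frac2{n^2}\sum_{j,k}\E[c_{jk}^2]+\Big\|\frac1n\sum_jc_{jj}-U\Big\|_2^2 .
\]
\end{Lem}
\begin{proof}
Given $\F$, the variable $X_j^2$ has mean $c_{jj}$, and the Gaussian fourth moment formula gives $\Cov(X_j^2,X_k^2\mid\F)=2c_{jk}^2$. Add the conditional variance to the squared conditional bias and take expectations.
\end{proof}

\subsection{Covariance structure}

Let $R(u)=\int g(-\xi)g(u-\xi)\sigma^2(\xi)\,\dd\xi$ be the conditional covariance of $Y(0)$ and $Y(u)$, and put $\varphi(u)=\E[R^2(u)]$.

\begin{Lem}\label{lem:cov}
The function $\varphi$ is bounded, is bounded away from zero near the origin, and tends to zero at infinity. The function $C$ is continuous.
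\end{Lem}
\begin{proof}
We have $\varphi(u)\geq(\E R(u))^2=m^2\langle g,g(\cdot+u)\rangle^2$, which tends to $\kappa^2>0$ as $u\to0$.

Let $V_t(x)$ be the integral defining $V(x)$, restricted to $|x-\xi|\geq t$, and take $t=|u|/2$. Every $\xi$ lies at distance at least $t$ from $0$ or from $u$. Cauchy--Schwarz therefore gives
\[
|R(u)|\leq\sqrt{V_t(0)V(u)}+\sqrt{V(0)V_t(u)},\qquad\text{so}\qquad\varphi(u)\leq4\|V(0)\|_2\|V_t(0)\|_2 .
\]
This is bounded, and it tends to zero as $t\to\infty$ by dominated convergence.

Finally, $\|V(u)-V(0)\|_1\leq m\int|g^2(w+u)-g^2(w)|\,\dd w\to0$ as $u\to0$. The variables $V^2(u)$ share one integrable law and so are uniformly integrable. Thus $V(u)\to V(0)$ in $\mathcal L_2$, and $C$ is continuous.
\end{proof}

By Bochner's theorem there is a unique finite measure $\mu$ on $\R^2$, the spectral measure of $V$, with $C(u)=\int e^{i\omega\cdot u}\mu(\dd\omega)$.

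\begin{Eg}[Two-tiered model]\label{eg:two}
Following \cite{NV}, let $\sigma^2(\xi)=\int h(\xi-v)L(\dd v)$. Here $g$ and $h\geq0$ are non-zero elements of $L^1\cap L^2$, and $L$ is a non-negative homogeneous L\'evy basis, independent of $W$, whose seed $L'=L([0,1]^2)$ has mean $a>0$ and variance $b<\infty$. Then
\[
m=a\int h,\qquad \Cov(\sigma^2(\xi),\sigma^2(\xi'))=b\int h(\xi-v)h(\xi'-v)\,\dd v,\qquad \E[\sigma^4(0)]<\infty.
\]
The function $k=g^2*h$ is a non-zero element of $L^1\cap L^2$, and Tonelli's theorem gives $C(u)=b\langle k,k(\cdot+u)\rangle$. So Condition \ref{con} holds, and by Plancherel's theorem $\mu$ has a density. In particular $\mu(\{0\})=0$.
\end{Eg}

\begin{Eg}[Gaussian kernels]\label{eg:gauss}
The principal model of \cite{NV} is Example \ref{eg:two} with $b>0$, $g=p_\lambda$ and $h=p_\eta$, where $p_\alpha(w)=(\alpha/\pi)e^{-\alpha|w|^2}$. We have $g^2=(\lambda/2\pi)p_{2\lambda}$, and the reciprocals of the indices add under convolution. Hence
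\begin{equation}\label{eq:AB}
\kappa=\frac{a\lambda}{2\pi},\qquad C(u)=Ae^{-B|u|^2},\qquad B=\frac{\lambda\eta}{2\lambda+\eta},\qquad A=\frac{b\lambda^2B}{4\pi^3}.
\end{equation}
Moreover $g(-\xi)g(u-\xi)=e^{-\lambda|u|^2/2}g^2(u/2-\xi)$, so $R(u)=e^{-\lambda|u|^2/2}V(u/2)$. It follows that
\begin{equation}\label{eq:m22}
\E[Y^2(0)Y^2(u)]=\kappa^2+C(u)+2\varphi(u)=\kappa^2+Ae^{-B|u|^2}+2(\kappa^2+A)e^{-\lambda|u|^2}.
\end{equation}
These formulas agree with those found by direct integration in the Appendix of \cite{NV}.
\end{Eg}

\section{Simulation}\label{sec:sim}

Consider Example \ref{eg:two} with finite-valued kernels. For $j\in\{-p,\dots,p\}^2$ let $g_\Delta$ equal $g(j\Delta)$ on the square of side $\Delta$ centred at $j\Delta$, and let it vanish elsewhere. Define $h_\Delta$ likewise, with a truncation parameter $\tilde p$. The approximation analysed in \cite{NV} is
\[
Z(x)=\int g_\Delta(x-\xi)\sigma_\Delta(\xi)W(\dd\xi),\qquad\sigma_\Delta^2(\xi)=\int h_\Delta(\xi-v)L(\dd v).
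\]
We index the squares by $x-\xi$, as their algorithm does. Their displayed definition uses $\xi-x$, which is equivalent for even kernels. Put $m_\Delta=a\int h_\Delta$ and $c=\E[\sigma(0)\sigma_\Delta(0)]$. The next statement is their Theorem 3, with its grid sums written as integrals of step functions.

\begin{thm}\label{thm:sim}
We have $\|Y(x)-Z(x)\|_2^2=T_1+T_2+T_3$, where
\[
T_1=(m+m_\Delta-2c)\|g\|^2,\qquad T_2=m_\Delta\|g-g_\Delta\|^2,\qquad T_3=2(c-m_\Delta)\langle g,g-g_\Delta\rangle .
\]
With $\Psi(\theta)=\log\E[e^{-\theta L'}]$ and $\Lambda(s,t)=\exp\int\Psi\big(sh(v)+th_\Delta(v)\big)\,\dd v$,
\[
c=\frac1{4\pi}\int_0^\infty\!\!\int_0^\infty\frac{1-\Lambda(s,0)-\Lambda(0,t)+\Lambda(s,t)}{(st)^{3/2}}\,\dd s\,\dd t .
\]
\end{thm}
\begin{proof}
Both $\sigma^2$ and $\sigma_\Delta^2$ are moving averages of $L$, so they are jointly stationary. The conditional isometry gives
\[
\|Y(x)-Z(x)\|_2^2=\int\E\big[(g(w)\sigma(0)-g_\Delta(w)\sigma_\Delta(0))^2\big]\dd w=m\|g\|^2-2c\langle g,g_\Delta\rangle+m_\Delta\|g_\Delta\|^2 .
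\]
Expanding $T_1+T_2+T_3$ gives the same three coefficients. For the formula for $c$, apply the identity $\sqrt y=(4\pi)^{-1/2}\int_0^\infty(1-e^{-sy})s^{-3/2}\dd s$ to $y=\sigma^2(0)$ and to $y=\sigma^2_\Delta(0)$. Multiply, use Tonelli's theorem, and note that $\E[e^{-s\sigma^2(0)-t\sigma_\Delta^2(0)}]=\Lambda(s,t)$.
\end{proof}

The square root identity is the one used in \cite{NV}. The saving comes from joint stationarity, which reduces the volatility to three constants. A similar expansion in one dimension appears in \cite{BLP}, and singular kernels are treated in \cite{HPV}.

\section{Inference}\label{sec:inf}

\subsection{The moving window estimator}

\begin{thm}\label{thm:main}
Let $Q\to\infty$ and $\Delta\to0$.
\begin{enumerate}
\item[(a)] $\rho_Q\to0$ if and only if $Q\Delta\to\infty$.
\item[(b)] In that case, $\|\widehat V_Q(x)-V(x)\|_2^2\to\mu(\R^2\setminus\{0\})$ and $\|\widehat V_Q(x)-\kappa\|_2^2\to\mu(\{0\})$.
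\item[(c)] $\widehat V_Q(x)\to V(x)$ in $\mathcal L_2$ if and only if $\rho_Q\to0$ and $C$ is constant.
\end{enumerate}
\end{thm}
\begin{proof}
Let $S$ and $S'$ be independent and uniform on $G_Q$. By stationarity, $\rho_Q=\E[\varphi(S-S')]$.

(a) For fixed $K$, we have $P(|S-S'|\leq K)\leq(2K+\Delta)^2/((2Q+1)\Delta)^2$. If $Q\Delta\to\infty$, this tends to zero, and then so does $\rho_Q$, because $\varphi$ is bounded and vanishes at infinity. Suppose instead that $Q\Delta\leq K$ along a subsequence. By Lemma \ref{lem:cov} there are $\delta,\varepsilon>0$ with $\varphi(u)\geq\varepsilon$ for $|u|\leq\delta$. Partition $[-K,K]^2$ into $J$ sets of diameter at most $\delta$. By Cauchy--Schwarz, $S$ and $S'$ fall in the same set with probability at least $1/J$. So $\rho_Q\geq\varepsilon/J$ along the subsequence.

(b) Let
\[
D_Q(\omega)=\E[e^{i\omega\cdot S}]=\prod_{j=1}^2\frac{\sin((2Q+1)\Delta\omega_j/2)}{(2Q+1)\sin(\Delta\omega_j/2)} .
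\]
Any finite linear combination $\sum_s\alpha_sV(x+s)$ has variance $\int|\sum_s\alpha_se^{i\omega\cdot s}|^2\mu(\dd\omega)$. Lemma \ref{lem:split}, with $U=V(x)$ and with $U=\kappa$, therefore gives
\begin{equation}\label{eq:key}
\|\widehat V_Q(x)-V(x)\|_2^2=2\rho_Q+\int(1-D_Q)^2\,\dd\mu,\qquad
\|\widehat V_Q(x)-\kappa\|_2^2=2\rho_Q+\int D_Q^2\,\dd\mu .
\end{equation}
Each factor of $D_Q$ has modulus at most one, and $D_Q(0)=1$. If $\omega_j\neq0$, the denominator of the $j$th factor is asymptotic to $Q\Delta\omega_j$, so $D_Q(\omega)\to0$. Dominated convergence yields both limits.

(c) By \eqref{eq:key}, convergence requires $\rho_Q\to0$. Given this, (b) shows that it holds exactly when $\mu$ is concentrated at the origin, that is, when $C$ is constant.
\end{proof}

Since $\|V(u)-V(0)\|_2^2=2(C(0)-C(u))$, a constant $C$ means that $V(u)=V(0)$ almost surely for every $u$. The moving window is thus $\mathcal L_2$-consistent only when the local variance does not vary in space.

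\begin{Eg}[Counterexample to the Claim]\label{eg:counter}
Take Example \ref{eg:gauss} with $\Delta=Q^{-1/2}$. Hypothesis (i) holds by Theorem \ref{thm:main}(a), and (ii) holds by \eqref{eq:AB}. As $\mu(\{0\})=0$, the estimator converges to the constant $\kappa$, and
\[
\|\widehat V_Q(x)-V(x)\|_2^2\longrightarrow C(0)=\frac{b\lambda^3\eta}{4\pi^3(2\lambda+\eta)}>0 .
\]
By part (c), the conclusion of the Claim in fact fails for every two-tiered model with $b>0$ and every sequence $\Delta\to0$.
\end{Eg}

\begin{Rem}
The proof in \cite{NV} bounds the bias term by a multiple of $\Delta(2Q+1)^{-2}\sum_{l,k=-Q}^Q(|l|+|k|)$ and takes the sum to be $2Q(Q+1)$. Its value is $2Q(Q+1)(2Q+1)$. The bound is therefore of order $Q\Delta$, which tends to infinity under (i). Restricting the Claim to $r\geq1$, or requiring (i) for all $r>0$, would make it vacuous by part (a). Part (a) also shows that the verification of (i) in \cite[Example 11]{NV} fails for $r\geq1$.
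\end{Rem}

\subsection{A consistent local variance estimator}\label{sec:repair}

Lemma \ref{lem:split} asks for many nearly uncorrelated variables, each with conditional variance $V(x)$. Translating the kernel removes the correlation but changes the variance. Multiplying the kernel by rapidly alternating signs removes the correlation and leaves the variance unchanged.

Let $r_j(w)=(-1)^{\lfloor2^jw_1\rfloor}$, $j\geq1$, be the Rademacher functions of the first coordinate. Let $P_Q$ be the orthogonal projection of $L^2(\R^2)$ onto the span of $\{g(\cdot+s):s\in G_Q\}$. Take $N_Q$ to be the largest $N\leq Q$ such that
\[
\|P_Q(gr_j)-gr_j\|\leq\|g\|/N\qquad\text{for all }j\leq N;
\]
the value $N=1$ always qualifies. Define
\[
\widetilde V_Q(x)=\frac1{N_Q}\sum_{j=1}^{N_Q}I_x\big(P_Q(gr_j)\big)^2 .
\]
This is a quadratic form in the same observations $Y(x+s)$, $s\in G_Q$, and its coefficients depend only on $g$ and the grid.

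\begin{thm}\label{thm:repair}
Suppose that $\E[\sigma^4(0)]<\infty$ and that the Fourier transform of $g$ is non-zero almost everywhere. If $\Delta\to0$ and $\rho_Q\to0$, then $\widetilde V_Q(x)\to V(x)$ in $\mathcal L_2$.
\end{thm}
\begin{proof}
The variables $X_j=I_x(gr_j)$ have conditional covariances $c_{jk}=\int r_j(w)r_k(w)g^2(w)\sigma^2(x-w)\,\dd w$. Thus $c_{jj}=V(x)$ and $|c_{jk}|\leq V(x)$. For $j<k$, the product $r_jr_k$ integrates to zero over each dyadic square of side $2^{1-k}$. Dyadic step functions are dense in $L^1$, so $\max_{j<k}|c_{jk}|\to0$ almost surely as $k\to\infty$. This also holds in $\mathcal L_2$, by dominated convergence. Lemma \ref{lem:split} gives
\begin{equation}\label{eq:ideal}
\Big\|\frac1N\sum_{j\leq N}X_j^2-V(x)\Big\|_2^2=\frac2{N^2}\sum_{j,k\leq N}\E[c_{jk}^2]\longrightarrow0\qquad(N\to\infty).
\end{equation}

The functions $f$ with $P_Qf\to f$ form a closed subspace of $L^2$. As $\Delta\to0$ and $Q\Delta\to\infty$, every point of $\R^2$ is a limit of points $s_Q\in G_Q$, so this subspace contains all translates of $g$. These translates span a dense subspace, by Wiener's argument: if $f$ is orthogonal to them all, the integrable function $\hat f\,\overline{\hat g}$ has zero Fourier transform, so $f=0$. Hence $P_Qf\to f$ for every $f$, and $N_Q\to\infty$.

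Finally, let $X_j'=I_x(P_Q(gr_j))$ with $j\leq N_Q$. By \eqref{eq:L4},
\[
\|(X_j')^2-X_j^2\|_2\leq\|X_j'-X_j\|_4\,\|X_j'+X_j\|_4\leq2\sqrt{3\E[\sigma^4(0)]}\;\|g\|^2/N_Q .
\]
Average over $j$ and combine with \eqref{eq:ideal}.
\end{proof}

The theorem covers Gaussian and Mat\'ern kernels. The condition on $g$ cannot simply be dropped. Indeed, no change of estimator makes the Claim true in its full generality.

\begin{Prop}\label{prop:no}
There is a VMMA with $1\leq\sigma^2\leq2$ which satisfies \emph{(ii)}, satisfies \emph{(i)} for $\Delta=Q^{-1/2}$, and for which no sequence of measurable functions of finitely many values of $Y$ converges in probability to $V(0)$.
\end{Prop}

\subsection{Moments-based estimation}

Let the model of Example \ref{eg:gauss} be observed on an $M\times M$ grid of mesh $\Delta$. Write $\hat\kappa$ for the sample variance, and $\hat\gamma$ for the mean squared difference between neighbouring observations divided by $\hat\kappa$. The first step of the method of \cite{NV} sets
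\[
\hat\lambda=-2\Delta^{-2}\log(1-\hat\gamma/2),\qquad\hat a=2\pi\hat\kappa/\hat\lambda .
\]
The second step takes $\hat A$ to be the sample variance of $\widehat V_Q$ over $n\geq2$ window centres $x_i$, obtains $\hat B$ from the variogram of these values, and inverts \eqref{eq:AB}:
\begin{equation}\label{eq:inv}
\hat b=\frac{4\pi^3\hat A}{\hat\lambda^2\hat B},\qquad\hat\eta=\frac{2\hat\lambda\hat B}{\hat\lambda-\hat B}.
\end{equation}
Consistency of these estimators is asserted in \cite[Lemma 2]{NV}. It fails together with the Claim.

\begin{Cor}
If $\Delta\to0$ and $\rho_Q\to0$, then $(\hat\lambda,\hat b,\hat\eta)$ is not consistent, however fast $M$ grows.
\end{Cor}
\begin{proof}
We have $0\leq\hat A\leq(n-1)^{-1}\sum_i(\widehat V_Q(x_i)-\kappa)^2$, so $\E[\hat A]\leq2\|\widehat V_Q(0)-\kappa\|_2^2\to0$ by Theorem \ref{thm:main}(b). But \eqref{eq:inv} gives $\hat A=\hat b\hat\lambda^3\hat\eta/(4\pi^3(2\hat\lambda+\hat\eta))$, so consistency would imply $\hat A\to A>0$ in probability.
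\end{proof}

The second step can be repaired by matching \eqref{eq:m22} at two lags. Fix $u\neq0$ and choose $u_\Delta\in\Delta\Z^2$ with $u_\Delta\to u$. Let $\hat m_4$ and $\hat m_{22}$ be the averages of $Y^4(x)$ and of $Y^2(x)Y^2(x+u_\Delta)$ over all sites where they are observed. Put
\[
\tilde A=\frac{\hat m_4}3-\hat\kappa^2,\qquad
\tilde B=-\frac1{|u|^2}\log\frac{\hat m_{22}-\hat\kappa^2-\frac23\hat m_4e^{-\hat\lambda|u|^2}}{\tilde A},
\]
and define $\tilde b,\tilde\eta$ by \eqref{eq:inv} with $\tilde A,\tilde B$ in place of $\hat A,\hat B$. An estimator may take any value when its formula is undefined.

\begin{thm}\label{thm:par}
If $\Delta\to0$ and $M\Delta\to\infty$, then $(\hat\lambda,\hat a,\tilde b,\tilde\eta)\to(\lambda,a,b,\eta)$ in probability.
\end{thm}

\begin{Rem}
Matching higher moments is considered in \cite[Section 5.1]{NV} and set aside because the estimates can have the wrong sign. By Theorem \ref{thm:par}, the probability of this tends to zero for the estimators above.
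\end{Rem}

\section{Conclusion and further work}\label{sec:con}

The identity \eqref{eq:key} determines the behaviour of the moving window estimator. Its variance term vanishes only if the window grows without bound, and such a window averages away all spatial variation of the local variance. The consistency theorem of \cite{NV} therefore has to be replaced by Theorem \ref{thm:main}. Its two purposes, recovering the local variance and estimating the parameters, are served by Theorems \ref{thm:repair} and \ref{thm:par}.

These results are asymptotic and do not bear on the finite-sample experiments of \cite{NV}. The estimator of Theorem \ref{thm:repair} needs a known kernel and exact observations, and for smooth kernels its coefficients come from an ill-conditioned linear system. We have not studied rates of convergence, measurement error, or the effect of estimating the kernel.

\section*{Appendix}

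\begin{proof}[Proof of Proposition \ref{prop:no}]
Let $g\neq0$ be a real Schwartz function whose Fourier transform has compact support. Let $\sigma^2(\xi)=1+\epsilon_{\lfloor\xi+U\rfloor}$, where $U$ is uniform on $[0,1)^2$, the $\epsilon_k$, $k\in\Z^2$, are uniform on $\{0,1\}$, and all of these are independent. This field is stationary. The function $C$ is the convolution of the bounded covariance function of $\sigma^2$ with a Schwartz function, so (ii) holds. Hypothesis (i) follows from Theorem \ref{thm:main}(a).

Suppose that consistent estimators exist. Passing to an almost surely convergent subsequence, we get $V(0)=F(\mathbf Y)$ almost surely, for a measurable $F$ and a countable family $\mathbf Y=(Y(x_l))_l$. Condition on $U$ and on all $\epsilon_k$ with $k\neq0$. Then $\sigma^2=\sigma_0^2+\epsilon_0\mathbf 1_E$, with a fixed unit square $E$ and a fixed function $1\leq\sigma_0^2\leq2$. Let $\nu_0$ and $\nu_1$ be the laws of $\mathbf Y$ when $\epsilon_0=0$ and $\epsilon_0=1$. The corresponding values of $V(0)$ differ by $\int_Eg^2(-\xi)\,\dd\xi$, which is positive because $g$ is real analytic. So for almost every value of the conditioning variables, $F$ shows that $\nu_0$ and $\nu_1$ are mutually singular. We show that they are equivalent, which is a contradiction.

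Let $H$ be the closed span of the functions $g(x_l-\cdot)$ under $\langle f,f'\rangle_0=\int ff'\sigma_0^2$. The Fourier transforms of its elements are supported in one compact set. By Fourier inversion and Cauchy--Schwarz, there is a constant $K$ with $f(\xi)^2\leq K\langle f,f\rangle_0$ for all $f\in H$ and all $\xi$. By Bessel's inequality, every orthonormal basis $(e_n)$ of $H$ then satisfies $\sum_ne_n(\xi)^2\leq K$. The non-negative form $\int_Eff'$ thus has trace at most $K$, and we may choose $(e_n)$ to diagonalise it, with summable eigenvalues $t_n\geq0$.

For each value of $\epsilon_0$, the variables $\zeta_n=\int e_n\sigma\,\dd W$ are independent with laws $N(0,1+\epsilon_0t_n)$. By Kakutani's theorem \cite{Kak}, the measures $\bigotimes_nN(0,1)$ and $\bigotimes_nN(0,1+t_n)$ with $t_n\geq0$ are equivalent whenever $\sum_nt_n^2<\infty$. For both values of $\epsilon_0$ we have $Y(x_l)=\sum_n\langle g(x_l-\cdot),e_n\rangle_0\,\zeta_n$, where the series converges in $\mathcal L_2$ and, by independence, almost surely. Hence $\nu_0$ and $\nu_1$ are images of equivalent measures under the same map, and so are equivalent.
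\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
For a measurable function $F$ of the noises $(W,L)$, let $F(x)$ be the same function of the noises translated by $x$. We first show that if $F_\Delta\to F$ in $\mathcal L_1$, then
\begin{equation}\label{eq:lln}
\frac1{|\Gamma|}\sum_{x\in\Gamma}F_\Delta(x)\to\E[F]\quad\text{in }\mathcal L_1
\end{equation}
for rectangular grids $\Gamma$ of mesh $\Delta\to0$ whose side lengths both tend to infinity.

Given $\varepsilon>0$, martingale convergence and truncation provide a bounded $F'$ with $\|F-F'\|_1<\varepsilon$ which depends only on the noises in a ball of some radius $K$ about the origin. The variables $F'(x)$ and $F'(y)$ are independent when $|x-y|>2K$, and the proportion of closer pairs in $\Gamma$ tends to zero. So the average of $F'(x)$ tends to $\E[F']$ in $\mathcal L_2$. By stationarity, the upper limit of the $\mathcal L_1$ error in \eqref{eq:lln} is at most $2\varepsilon$. This proves \eqref{eq:lln}.

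Applying \eqref{eq:lln} to $Y(0)$, $Y^2(0)$ and $Y^4(0)$ gives $\hat\kappa\to\kappa$ and $\hat m_4\to3(\kappa^2+A)$ in probability. By \eqref{eq:L4}, $Y(u_\Delta)\to Y(u)$ in $\mathcal L_4$, so \eqref{eq:lln} also shows that $\hat m_{22}$ tends to the right side of \eqref{eq:m22}.

For a coordinate vector $e_j$, the quotient $(g(\cdot+\Delta e_j)-g)/\Delta$ tends to $\partial_jg$ in $L^2$. Hence $(Y(\Delta e_j)-Y(0))^2/\Delta^2$ tends in $\mathcal L_1$ to $I_0(\partial_jg)^2$, whose mean is $a\|\partial_jg\|^2=\kappa\lambda$. By \eqref{eq:lln}, $\hat\gamma/\Delta^2\to\lambda$ in probability, and so $\hat\lambda\to\lambda$.

Since $A>0$ and $0<B<\lambda$, the continuous mapping theorem now gives $\hat a\to a$, $\tilde A\to A$ and $\tilde B\to B$, and then $\tilde b\to b$ and $\tilde\eta\to\eta$.
\end{proof}

\end{document}
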